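\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\1}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\toDist}{\xrightarrow{\rm d}}

\begin{document}

\begin{frontmatter}
\title{Kolmogorov--Smirnov theorems for multilevel Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

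\begin{abstract}
We determine the limit law of the uniform error of the multilevel Monte Carlo
(MLMC) estimator of a distribution function. If the variance decay rate $\beta$
exceeds the cost rate $\gamma$, a Donsker theorem holds. If $\beta=\gamma$, as
for the Milstein scheme, the error is a logarithmically correlated field, and
its maximum has a half-normal limit. If $\beta<\gamma$, as for the Euler
scheme, the limit is Gumbel. The last two results assume that the asymptotic
variance has a unique nondegenerate maximum. A single resampling rule gives
asymptotically exact simultaneous confidence bands in all three settings. For
$\beta=\gamma=1$ we also prove that uniform accuracy $\epsilon$ has complexity
$\Theta(\epsilon^{-2}\log(1/\epsilon)^3)$ among all adaptive sampling
algorithms, for every finite order of smoothness of the densities.
\end{abstract}
\end{frontmatter}

\section{Introduction}

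The multilevel Monte Carlo (MLMC) method of Heinrich~\cite{Heinrich} and
Giles~\cite{Giles} estimates an expectation by combining many cheap samples
with a few accurate ones. In order to control its probability of failure, Hoel
and Krumscheid~\cite{HK} proved central limit theorems (CLT) that do not require
uniform integrability. Their example is a digital option with a fixed strike,
that is, one value of a distribution function. In this work we control the
probability of failure for all strikes at once.

For classical Monte Carlo this is achieved by the theorems of Kolmogorov and
Donsker, and uniformity costs a constant factor. The multilevel answer is
different, because of the same feature that destroys uniform integrability in
the example of~\cite{HK}. A level correction equals $\pm1$ on a short random
interval of strikes and vanishes elsewhere. Each level therefore adds noise
with its own correlation length. When all levels contribute equal variances,
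the extremes of the error resemble those of a branching random walk.

\subsection{Main result}

Let $Y$ be a real random variable with distribution function $F$, and let
$Y_0,Y_1,\ldots$ be approximations with distribution functions $F_\ell$. Fix a
compact interval $K$ and write $\|\cdot\|$ for the supremum norm on $K$. With
$Y_{-1}:=+\infty$, put
\[
\Delta_\ell(x):=\1{Y_\ell\le x}-\1{Y_{\ell-1}\le x},\qquad
V_\ell(x,y):=\E{\Delta_\ell(x)\Delta_\ell(y)}.
\]
Thus $V_\ell(x,y)$ is the probability that both $x$ and $y$ lie in the half-open
interval between $Y_\ell$ and $Y_{\ell-1}$.

\begin{assumption}\label{ass:rates}
There are rates $\alpha\ge\beta>0$, $\gamma>0$ and constants $C>0$,
$\eta\in(0,1]$ such that, with $h_\ell:=2^{-\beta\ell}$, for all $\ell\ge0$ and
$x\le y$ in $K$,
\begin{itemize}
\item[(i)] $\|F_\ell-F\|\le C2^{-\alpha\ell}$,
\item[(ii)] $V_\ell(x,y)\le Ch_\ell\,(1+|x-y|/h_\ell)^{-\eta}$,
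\item[(iii)] $\Prob{x<Y_\ell\le y}\le C(y-x+h_\ell^{1+\eta})$,
\item[(iv)] a sample of $(Y_\ell,Y_{\ell-1})$ costs $\Theta(2^{\gamma\ell})$.
\end{itemize}
\end{assumption}

The requirement $\alpha\ge\beta$ is no restriction, since
$|F_\ell(x)-F_{\ell-1}(x)|\le V_\ell(x,x)$. For $\beta\le\gamma$ we also need to
know where the variance is largest.

\begin{assumption}\label{ass:profile}
\leavevmode
\begin{itemize}
\item[(i)] There is a continuous function $v$ with
$|V_\ell(x,x)/h_\ell-v(x)|\le Ch_\ell^\eta$ for all $\ell$ and $x\in K$.
\item[(ii)] The function $v$ has a unique maximizer $x_*$, interior to $K$, and
$v(x)=v_*\bigl(1-(\kappa+o(1))(x-x_*)^2\bigr)$ as $x\to x_*$, where
$v_*,\kappa>0$.
\item[(iii)] If $\beta<\gamma$, there is a $p_*>0$ such that, uniformly in
$\ell\ge1$,
\[
\E{(\Delta_\ell(x)-\Delta_\ell(y))^2}=(2p_*+o(1))|x-y|+\cO(h_\ell^{1+\eta})
\]
as $|x-x_*|+|x-y|/h_\ell\to0$.
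\end{itemize}
\end{assumption}

\begin{definition}[MLMC distribution function]
Let $\Delta^i_\ell$ be mutually independent copies of the functions
$\Delta_\ell$. For $L\in\mathbb N$ and $N>0$, set
\[
\cA_{ML}(x):=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\Delta_\ell^i(x),
\qquad M_\ell:=\bigl\lceil N2^{-(\beta+\gamma)\ell/2}\bigr\rceil .
\]
\end{definition}

This is the variance minimizing allocation for the rates $\beta$ and $\gamma$.
Limits are taken as $L\to\infty$ with $N=N(L)$. We write
\[
D:=\|\cA_{ML}-F_L\|,\qquad t:=\log(1/h_L),\qquad
\sigma^2:=v_*\sum_{\ell=0}^L\frac{h_\ell}{M_\ell}.
\]
For $\beta\le\gamma$, the number $\sigma^2$ is asymptotic to the largest
pointwise variance.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:rates} hold, and also Assumption~\ref{ass:profile} if
$\beta\le\gamma$.
\begin{enumerate}
\item[(i)] If $\beta>\gamma$ and $L^22^{(\beta+\gamma)L}/N\to0$, then
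\[
\sqrt N\,(\cA_{ML}-F_L)\toDist\sum_{\ell\ge0}2^{(\beta+\gamma)\ell/4}\,
\mathbb G_\ell\quad\text{in }\ell^\infty(K),
\]
where the $\mathbb G_\ell$ are independent centered Gaussian processes with the
covariances of the $\Delta_\ell$.
\item[(ii)] If $\beta=\gamma$ and $\liminf M_Lh_L>0$, then
\[
\frac{1}{\sqrt{\log t}}\left(\frac{D^2}{2\sigma^2}-t+\frac52\log t\right)
\toDist|\cN(0,1)|.
\]
\item[(iii)] If $\beta<\gamma$ and $M_Lh_L\ge2^{cL}$ for some $c>0$, then for
every $y\in\mathbb R$,
\[
\Prob{\frac{D^2}{2\sigma^2}-t-\log\frac{2\Lambda}{\sqrt\kappa}\le y}\to
\exp(-e^{-y}),\qquad
\Lambda:=\frac{p_*}{v_*}\,\frac{1-2^{(\beta-\gamma)/2}}{1-2^{-(\beta+\gamma)/2}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In case (ii), the largest error occurs within a distance of order $t^{-1/2}$ of
$x_*$. The fine levels form a log-correlated field on this window. They
contribute the branching random walk correction $\frac32\log t$, and the size
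of the window accounts for a further $\log t$. The coarse levels are nearly
constant on the window and produce the half-normal limit.

The quantity $M_Lh_L$ is the order of the number of nonzero finest-level
corrections at a given strike. It may stay bounded in (ii), so the finest
levels need not be approximately Gaussian. We use this below to remove the
bias when $\alpha=\beta$.
\end{remark}

\subsection{Probability of failure}

The limits in Theorem~\ref{thm:main} involve unknown constants, but a
confidence band can be computed without them. Fix $B\in\mathbb N$, let
$e_\ell^{i,\nu}$ be independent uniform signs, and let $\bar\Delta_\ell$ be the
sample mean on level $\ell$. Define
\[
D^\nu:=\Bigl\|\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}
e_\ell^{i,\nu}\,(\Delta^i_\ell-\bar\Delta_\ell)\Bigr\|,\qquad \nu=1,\ldots,B,
\]
and let $D^{(k)}$ be the $k$-th smallest of these numbers. No new samples of the
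$Y_\ell$ are required.

\begin{theorem}[Simultaneous confidence bands]\label{thm:band}
In each setting of Theorem~\ref{thm:main}, assuming in case (i) that
$0<F_0(x)<1$ for some $x\in K$,
\[
\Prob{|\cA_{ML}(x)-F_L(x)|\le D^{(k)}\ \text{ for all }x\in K}\to\frac k{B+1},
\qquad 1\le k\le B.
\]
\end{theorem}

Both theorems remain true with $F$ in place of $F_L$ when the bias is of
smaller order than the fluctuations of $D$. These have order $N^{-1/2}$,
$\sigma\sqrt{(\log t)/t}$ and $\sigma/\sqrt t$ in the three cases. It therefore
suffices to take $N=4^{\beta L}/L$ in case (i) and $N=4^{\beta L}$ in case (ii).
In case (iii), provided $\alpha>\beta$, one may take $M_Lh_L$ of order
$2^{(\alpha-\beta)L}$.

\subsection{The cost of uniform accuracy}

For $\beta=\gamma$, Theorem~\ref{thm:main} gives $D/\sqrt{2v_*Lt/N}\to1$ in
probability, at a cost of order $NL$. Uniform accuracy $\epsilon$ thus costs
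$\Theta(\epsilon^{-2}\log(1/\epsilon)^3)$, against
$\Theta(\epsilon^{-2}\log(1/\epsilon)^2)$ for a single strike. One might hope to
remove the extra factor by shifting sample mass as in~\cite{HK}, by smoothing,
or by refining only selected paths. In the worst case this is impossible.

Let $K=[0,1]$ and $r\in\mathbb N$. Let $\mathcal H_r$ be the class of sequences
$\{Y_\ell\}$ such that $|Y_\ell-Y_{\ell-1}|\le2^{-\ell}$ for $\ell\ge1$ and each
$Y_\ell$ has a density whose derivatives of orders $0,\ldots,r$ are bounded by
one. Put $Y=\lim Y_\ell$. An \emph{algorithm} may draw $Y_0$ at cost one. At
cost $2^\ell$, it may extend any previously generated path
$(Y_0,\ldots,Y_{\ell-1})$ by a fresh draw from the conditional law of $Y_\ell$,
and it may extend the same path repeatedly. Its choices, stopping time and
output $\cA$ may be randomized and may depend on all earlier observations.

\begin{theorem}[Complexity]\label{thm:lower}
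Fix $r\in\mathbb N$ and $\delta\in(0,1/4]$. Among the algorithms with
$\Prob{\|\cA-F\|>\epsilon}\le\delta$ throughout $\mathcal H_r$, the least
worst-case expected cost is $\Theta(\epsilon^{-2}\log(1/\epsilon)^3)$ as
$\epsilon\downarrow0$. This order is attained by $\cA_{ML}$ with
$\beta=\gamma=1$.
\end{theorem}

The theorem concerns methods that access the problem through samples. It does
not cover methods that exploit the formula of a particular equation.

\subsection{Literature review}

CLTs for scalar MLMC estimators are proved in~\cite{BAK,Collier,GLP,HK}. Giles,
Nagapetyan and Ritter~\cite{GNR,GNR2} and Krumscheid and Nobile~\cite{KN} bound
the mean square uniform error of MLMC estimators of distribution functions that
use smoothing or interpolation. Upper bounds containing an extra logarithm, and
hence a cubed logarithm at the critical rate, appear in~\cite{GNR,GNR2} through
an inequality first used for MLMC in~\cite{Heinrich}. The substance of
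Theorem~\ref{thm:lower} is the lower bound. Ayoul-Guilmard, Ganesh, Krumscheid
and Nobile~\cite{AGKN} estimate the mean square uniform error of MLMC function
estimators by a bootstrap. We know of no earlier limit law for $D$ or coverage
theorem when $\beta\le\gamma$. Case (i) of Theorem~\ref{thm:main} follows from
standard empirical process theory and is included for comparison.

The proofs rest on the results of Addario-Berry and Reed~\cite{ABR} and of Ding,
Roy and Zeitouni~\cite{DRZ}. Lemma~\ref{lem:brw} combines a comparison argument
from~\cite{DRZ} with a way of counting near-maxima due to Ding and
Zeitouni~\cite{DZ}. Applying Lindeberg's method to a soft maximum is an idea
of~\cite{Chatterjee,CCK}. The usual error bounds for this method grow with the
logarithm of the number of points, which is too much for case (ii). We keep the
temperature of the soft maximum fixed and rely on freezing, in the sense of
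Derrida and Spohn~\cite{DS}. The Gaussian part of case (iii) follows the
classical blocking method~\cite{BR,LLR}.

\subsection*{Applications to stochastic differential equations}

Let $Y=Y(1)$, where
\begin{equation}\label{eq:sde}
dY=a(Y)\,ds+b(Y)\,dW,\qquad Y(0)=y_0\in\mathbb R.
\end{equation}
Let $Y_\ell$ be the strong It\^o--Taylor approximation of order $\beta$ with
step $2^{-\ell}$, so that $\gamma=1$. The Euler scheme ($\beta=1/2$), the
Milstein scheme ($\beta=1$) and the scheme used in~\cite{HK} ($\beta=3/2$)
realize the three cases of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sde}
Let $a,b$ be smooth and bounded with all derivatives bounded, let $\inf b>0$,
and let $p$ be the density of $Y$. All three schemes satisfy
Assumption~\ref{ass:rates} with $\alpha=\max(1,\beta)$. The Euler and Milstein
schemes satisfy Assumption~\ref{ass:profile}(i) with
\[
v(x)=p(x)\,\E{|U(1)|\mid Y=x},
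\]
where $U$ solves the linear equation~\eqref{eq:U} below. If $b'(y_0)\ne0$, the
Euler scheme satisfies Assumption~\ref{ass:profile}(iii) with $p_*=p(x_*)$.
\end{theorem}

Only the shape of $v$, Assumption~\ref{ass:profile}(ii), remains a hypothesis.
In Gaussian models all the assumptions can be checked directly.

\begin{example}
Take $a(y)=-y$, $b=1$, $y_0=0$, $K=[-1,1]$ and the Milstein scheme. The pair
$(Y_{\ell-1},2^\ell(Y_\ell-Y_{\ell-1}))$ is centered Gaussian. Its covariance
converges at rate $2^{-\ell}$ to that of
\[
Y=\int_0^1e^{s-1}\,dW,\qquad U=-\frac12\int_0^1e^{s-1}(s\,dW+dW_2),
\]
where $W_2$ is an independent Wiener process. Conditioning on the second
coordinate gives Assumptions~\ref{ass:rates} and~\ref{ass:profile}(i). Write
$U=c_1Y+c_2\xi$ with $\xi\sim\cN(0,1)$ independent of $Y$. The $W_2$ integral
has larger variance than the $W$ integral, so $c_1^2\Var Y<c_2^2$. The function
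$g(u)=\mathbb E|u+c_2\xi|$ satisfies $(\log g)''\le g''/g\le c_2^{-2}$. Hence the
even function $v(x)=p(x)g(c_1x)$ has $(\log v)''<0$, and
Theorem~\ref{thm:main}(ii) applies with $x_*=0$.
\end{example}

\section{Theory}

Put $D^0:=D$. In each case we show that $D^0,\ldots,D^B$, under a common
normalization, converge jointly to independent copies of a continuous limit
law. This proves Theorem~\ref{thm:main}. It also proves
Theorem~\ref{thm:band}, since the rank of $D^0$ is then asymptotically uniform.

The constants $c,C>0$ may change from line to line and do not depend on $L$.
Write
\[
m(n):=\sqrt2\log n-\frac3{2\sqrt2}\log\log n .
\]

\begin{theorem}[{\cite[Thm.~3]{ABR}, \cite[Thm.~1.2]{DRZ}}]\label{thm:cited}
\leavevmode
\begin{itemize}
\item[(a)] For the binary branching random walk with independent
$\cN(0,\log2)$ increments, the maximum in generation $k\ge2$ is at least
$m(2^k)+y$ with probability at most $Ce^{-cy}$, for all $y\ge0$.
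\item[(b)] If centered Gaussian vectors $(G_1,\ldots,G_n)$ satisfy
$\Cov(G_i,G_j)=\log\bigl(n/(|i-j|\vee1)\bigr)+\cO(1)$ uniformly, then
$\max_iG_i=m(n)+\OP(1)$.
\end{itemize}
\end{theorem}

The families $\{\Delta_\ell(x)\}_{x\in K}$ and $\{|\Delta_\ell(x)|\}_{x\in K}$
are bounded VC classes of functions of $(Y_\ell,Y_{\ell-1})$, with second
moments at most $Ch_\ell$. The maximal inequality~\cite[Cor.~5.1]{CCK}
therefore gives
\begin{equation}\label{eq:vc}
\begin{split}
\mathbb E\Bigl\|\sum_{i\le n}(\Delta^i_\ell-\mathbb E\Delta_\ell)\Bigr\|
&\le C\bigl(\sqrt{nh_\ell(\ell+1)}+\ell+1\bigr),\\
\mathbb E\Bigl\|\sum_{i\le n}|\Delta^i_\ell|\Bigr\|&\le C(nh_\ell+\ell+1).
\end{split}
\end{equation}
Assumption~\ref{ass:rates}(iii) implies
\begin{equation}\label{eq:Vlip}
|V_\ell(x,y)-V_\ell(x,x)|\le C(|x-y|+h_\ell^{1+\eta}).
\end{equation}
Under Assumption~\ref{ass:profile}(i) it follows that
$|v(x)-v(y)|\le C(|x-y|/h_\ell+h_\ell^\eta)$ for every $\ell$, so $v$ is
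H\"older continuous.

\subsection{The case $\beta>\gamma$}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:band} in case (i)]
Bounded VC classes are Donsker~\cite{VW}, so the contributions of any fixed
set of levels to $\sqrt N(\cA_{ML}-F_L)$ converge jointly to the stated
Gaussian terms. By~\eqref{eq:vc}, the expected norms of the contributions of the
levels $\ell>k$ sum to at most
\[
C\sum_{\ell>k}\sqrt{\ell+1}\,2^{(\gamma-\beta)\ell/4}
+CL2^{(\beta+\gamma)L/2}N^{-1/2}.
\]
This vanishes as $L\to\infty$ and then $k\to\infty$. The first term also bounds
the tail of the Gaussian series, and the convergence follows.

In $D^\nu$, replacing $\bar\Delta_\ell$ by $\mathbb E\Delta_\ell$ changes level
$\ell$ by the mean of its signs times $\bar\Delta_\ell-\mathbb E\Delta_\ell$. By
the bound above, the total change is $o_{\mathbb P}(N^{-1/2})$. After this
replacement, the $B+1$ processes on each level are jointly Donsker, mutually
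uncorrelated, and have equal covariances. Symmetrization gives the same tail
bound as before, so they converge to independent copies of the limit. Finally,
the norm of a nonzero tight centered Gaussian element has a continuous
law~\cite[Sec.~4.4]{Bog}.
\end{proof}

\subsection{Approximation by Gaussian fields}

From now on we assume the hypotheses of case (ii) or (iii). A quantity is called
\emph{negligible} if it is $\cO(2^{-cL})$ for some $c>0$. Put
\[
\lambda_L:=\begin{cases}\sqrt t/\sigma,&\beta=\gamma,\\ 1/\sigma,&\beta<\gamma,\end{cases}
\qquad s_\ell:=\frac{\lambda_L}{M_\ell},\qquad \bar s:=\max_{\ell\le L}s_\ell,\qquad
w_\ell:=v_*s_\ell^2M_\ell h_\ell .
\]
Since $M_\ell\ge c/h_L$, the relative rounding error in $M_\ell$ is negligible.
If $\beta=\gamma$, then $s_\ell$ has order $(M_\ell h_\ell)^{-1/2}$, which grows
geometrically in $\ell$, and
\begin{equation}\label{eq:wcrit}
w_\ell=\beta\log2+\cO(1/L),\qquad \sum_{\ell\le L}s_\ell\le C .
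\end{equation}
If $\beta<\gamma$, then $\bar s$ is negligible, and up to a negligible relative
error
\begin{equation}\label{eq:wsup}
w_{L-j}=(1-\rho)\rho^j,\qquad\rho:=2^{(\beta-\gamma)/2}.
\end{equation}

Replace the $M_\ell$ by independent Poisson variables $M'_\ell$ with means
$M_\ell$. The samples, with their levels and signs, then form a Poisson random
measure $\Pi$ of points $(\ell,y,y',e)$. Let $\mu$ be its intensity. With
$e^0:=1$, define
\[
f^\nu_x:=s_\ell\,e^\nu\bigl(\1{y\le x}-\1{y'\le x}\bigr),\qquad
Z^\nu(x):=\int f_x^\nu\,d(\Pi-\mu),\qquad 0\le\nu\le B.
\]
Define $G^\nu$ in the same way, with Gaussian white noise of intensity $\mu$ in
place of $\Pi-\mu$. The $G^\nu$ are independent copies of a field $G$ with
\begin{equation}\label{eq:cov}
\Cov(G(x),G(y))=\frac1{v_*}\sum_{\ell\le L}w_\ell\,\frac{V_\ell(x,y)}{h_\ell}.
\end{equation}
We write $Z$ for any one of the $Z^\nu$.

\begin{lemma}\label{lem:poisson}
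The difference $\lambda_LD^\nu-\|Z^\nu\|$ is $\OP(1)$ if $\beta=\gamma$. Its
expected absolute value is negligible if $\beta<\gamma$.
\end{lemma}

\begin{proof}
The difference is bounded in absolute value by $\sum_\ell s_\ell(X_\ell+X'_\ell)$.
Here $X_\ell$ is the norm of the sum of the $|\Delta_\ell^i|$ over the
$|M_\ell'-M_\ell|$ added or removed samples. The term $X'_\ell$ is
$|\sum_{i\le M_\ell}e_\ell^{i,\nu}|\,\|\bar\Delta_\ell\|$ for $\nu\ge1$ and zero
for $\nu=0$. By~\eqref{eq:vc},
\[
\mathbb EX_\ell\le C\bigl(\sqrt{M_\ell}\,h_\ell+\ell+1\bigr),\qquad
\mathbb EX'_\ell\le C\bigl(\sqrt{M_\ell}\,h_\ell+(\ell+1)/\sqrt{M_\ell}\bigr).
\]
Since $s_\ell\sqrt{M_\ell}\,h_\ell\le C\sqrt{w_\ell h_\ell}$, this settles the
case $\beta<\gamma$. For $\beta=\gamma$ it controls all the $X'_\ell$. It also
controls the $X_\ell$ with $M_\ell h_\ell\ge L^2$, because the corresponding
$s_\ell$ sum to $\cO(1/L)$.

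The remaining levels have $\ell\ge L-C\log L$. For each of them, Chebyshev's
inequality gives $n:=|M'_\ell-M_\ell|\le h_\ell^{-2/3}$ except with probability
at most $L^2h_\ell^{1/3}$. If four of the $n$ intervals meet in $K$, then three
of them cover $\min K$ or a left endpoint, lying in $K$, of the fourth. This has
probability at most $(n+1)(Cnh_\ell)^3\le Ch_\ell^{1/3}$. Thus $X_\ell\le3$ on all
these levels with probability tending to one, and~\eqref{eq:wcrit} completes the
proof.
\end{proof}

For an interval $Q=[q_1,q_2]\subset K$, let $Z_Q$ be the part of $Z$ obtained by
integrating over the points with $y$ or $y'$ in $(q_1,q_2]$. Then $Z-Z_Q$ is
independent of $Z_Q$ and constant on $Q$.

\begin{lemma}\label{lem:doob}
With $\tau_Q^2:=C\sum_\ell w_\ell(|Q|/h_\ell+h_\ell^\eta)$, for all
$\lambda,u>0$,
\[
\Prob{\|Z_Q\|>2u}\le4\exp\bigl(-\lambda u+\lambda^2\tau_Q^2e^{\lambda\bar s}\bigr).
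\]
The same holds for $G$, and for the sum over any subset of the levels, with
$\tau_Q^2$ summed over that subset.
\end{lemma}

\begin{proof}
The two indicators in $f^\nu_x$ express $Z_Q$ as a difference of two centered
processes with independent increments in $x$. By
Assumption~\ref{ass:rates}(iii), each has total variance at most $\tau_Q^2$.
Apply Doob's inequality to the exponential of $\pm\lambda$ times each process,
and use $e^z-1-z\le z^2e^{|z|}$ in the Poisson exponential formula. The Gaussian
case is the same.
\end{proof}

For a finite set $T\subset K$ and $\theta\ge1$, define the soft maximum
\[
\Psi_\theta(z):=\frac1\theta\log\sum_{x\in T}
\bigl(e^{\theta z(x)}+e^{-\theta z(x)}\bigr).
\]
The next bound does not depend on $T$.

\begin{lemma}\label{lem:lindeberg}
Let $\theta\bar s$ be bounded, and let $\phi$ be a smooth bounded function on
$\mathbb R^{2(B+1)}$ whose derivatives of orders $1,2,3$ are bounded by $A$. Put
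$g(z^0,\ldots,z^B):=\phi\bigl((\Psi_\theta(z^\nu),\Psi_{2\theta}(z^\nu))_\nu\bigr)$.
Then
\[
\bigl|\mathbb Eg(Z^0,\ldots,Z^B)-\mathbb Eg(G^0,\ldots,G^B)\bigr|
\le CA\theta^2\sum_{\ell\le L}w_\ell s_\ell .
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $z_u$ be the sum of independent Poisson and Gaussian fields
as above, with intensities $u\mu$ and $(1-u)\mu$. Comparing the two generators
gives
\begin{equation}\label{eq:interp}
\frac{d}{du}\mathbb Eg(z_u)=\mathbb E\int\Bigl(g(z_u+f)-g(z_u)-g'(z_u)f
-\tfrac12g''(z_u)(f,f)\Bigr)d\mu .
\end{equation}
A point on level $\ell$ has $|f^\nu_x|=s_\ell\1{x\in I}$ for an interval $I$.
The $k$-th derivative of $\zeta\mapsto\Psi_\theta(z^\nu+\zeta f^\nu)$ is
$\theta^{k-1}$ times the $k$-th cumulant of $\pm f^\nu_x$ under the probability
weights proportional to $e^{\pm\theta(z^\nu(x)+\zeta f^\nu_x)}$. For $k\le3$ and
$\zeta\in[0,1]$, it is therefore bounded by
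$C\theta^{k-1}s_\ell^ke^{2\theta\bar s}\pi(I)$, where $\pi$ is the probability
measure on $T$ proportional to $\cosh(\theta z^\nu)$.

By the chain rule and Taylor's formula, the integrand in~\eqref{eq:interp} is
bounded by $CA\theta^2s_\ell^3\sum_\pi\pi(I)$. The sum runs over $2(B+1)$
probability measures that depend on $z_u$ only. The integral of $\pi(I)$ over
level $\ell$ equals $M_\ell\sum_x\pi(x)V_\ell(x,x)\le CM_\ell h_\ell$. Summing
over $\ell$ and integrating over $u$ proves the claim.
\end{proof}

\subsection{The case $\beta=\gamma$}

Let $T:=K\cap(x_*+h_L\mathbb Z)$. We first compare the supremum with soft maxima
at a fixed temperature.

\begin{lemma}\label{lem:sandwich}
For fixed $\theta\ge1$,
\[
2\Psi_{2\theta}(Z)-\Psi_\theta(Z)\le\|Z\|\le\Psi_\theta(Z)+\OP(1).
\]
\end{lemma}

\begin{proof}
The lower bound follows from
$e^{2\theta\Psi_{2\theta}(Z)}\le e^{\theta\|Z\|}e^{\theta\Psi_\theta(Z)}$.

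For $x\in T$, let $Q=K\cap[x-h_L,x+h_L]$ and $R=\|Z_Q\|$. We have
$\tau_Q^2\le C$, so Lemma~\ref{lem:doob} gives $\mathbb Ee^{2\theta R}\le C$.
Set
\[
\pi(x):=\frac{\cosh\theta Z(x)}{\sum_T\cosh\theta Z},\qquad
\bar\pi(x):=\frac{\sup_Q\cosh\theta Z}{\sum_T\cosh\theta Z},
\]
and define $\pi'(x)$ as $\pi(x)$, with $Z-Z_Q$ in place of $Z$. Since $Z-Z_Q$ is
constant on $Q$,
\[
\bar\pi(x)\le e^{2\theta R}\pi'(x),\qquad \pi(x)\ge e^{-2\theta R}\pi'(x).
\]
The variables $R$ and $\pi'(x)$ are independent, so Jensen's inequality gives
$\mathbb E\bar\pi(x)\le(\mathbb Ee^{2\theta R})^2\,\mathbb E\pi(x)$. The
intervals $Q$ cover $K$. Summing over $x$ yields
$\mathbb Ee^{\theta(\|Z\|-\Psi_\theta(Z))}\le C$.
\end{proof}

\begin{lemma}\label{lem:brw}
There is an absolute constant $\theta_0$ with the following property. Let
$n\ge3$, $J\subset\{1,\ldots,n\}$, $a\in[\frac12,1]$ and $0\le a_i\le a$. Let
$(G_i)_{i\in J}$ be centered Gaussian with
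\[
\Bigl|\Cov(G_i,G_j)-a_i\log\frac n{|i-j|\vee1}\Bigr|\le C_0,\qquad i,j\in J.
\]
Then, for $\theta\ge\theta_0$ and $y\ge0$, with constants depending only on
$C_0$,
\[
\mathbb P\Bigl(\frac1\theta\log\sum_{i\in J}e^{\theta G_i}>\sqrt a\,m(n)+y\Bigr)
\le Ce^{-cy}.
\]
\end{lemma}

\begin{proof}
Let $R$ be generation $k$ of the walk in Theorem~\ref{thm:cited}(a). For
$j\ge1$, let $H_j$ count its particles above $m(2^k)-j$. Follow one line of
descent from each of them for $j$ more generations. The lines are independent,
and each gains at least $3j$ with probability at least $e^{-Aj}$, where $A$ is an
absolute constant. If $H_j\ge e^{Aj}$, then with conditional probability at least
$1/2$ some line ends above $m(2^k)+2j\ge m(2^{k+j})+j$. Hence
$\Prob{H_j\ge e^{Aj}}\le Ce^{-cj}$.

For an integer $y\ge1$, outside an event of probability $Ce^{-cy}$, we thus have
$\max R\le m(2^k)+y$ and $H_j<e^{Aj}$ for all $j\ge y$. In that case, for
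$\theta'\ge A+1$,
\begin{equation}\label{eq:brwsum}
\sum e^{\theta'(R-m(2^k))}\le e^{(A+\theta')y}+\sum_{j\ge y}e^{A(j+1)-\theta'j}
\le Ce^{2\theta'y}.
\end{equation}
Put $\theta_0:=2(A+1)$. The soft maximum decreases in $\theta$, so we may take
$\theta=\theta_0$.

Let $k=\lceil\log_2n\rceil+k_0$. Let $R_i$ be the position of one generation-$k$
descendant of the $i$-th vertex in generation $\lceil\log_2n\rceil$. Then
$\Cov(R_i,R_j)\le\log(2n/|i-j|)$ for $i\ne j$. For $k_0=k_0(C_0)$ large enough,
\[
b_i^2:=ak\log2-\Var G_i\ge(a-a_i)\log n+C_0+1 .
\]
Put $G_i'=G_i+b_i\xi$, with $b_i>0$ and an independent $\xi\sim\cN(0,1)$. Then
$G'$ and $\sqrt aR$ have equal variances. If $i\neq j$ and $a_i\ge a_j$, then
$b_ib_j\ge(a-a_i)\log n+C_0+1$, and so
\[
\Cov(G'_i,G'_j)\ge a\log(n/|i-j|)+1\ge a\Cov(R_i,R_j).
\]
Let $g,g_i$ be independent standard Gumbel variables. Slepian's inequality,
applied conditionally on them, shows that $\max_i(G'_i+g_i/\theta)$ is
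stochastically dominated by $\max_i(\sqrt aR_i+g_i/\theta)$. For any numbers
$z_i$, the variable $\max_i(z_i+g_i/\theta)$ has the law of
$\theta^{-1}(\log\sum_ie^{\theta z_i}+g)$. The claim now follows
from~\eqref{eq:brwsum} with $\theta'=\theta\sqrt a$, the exponential tail of $g$,
the bound $\Prob{\xi\ge0,\,g\ge0}>1/4$, and $m(2^k)=m(n)+\cO(1)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $m_*:=\sqrt2\,t-\frac5{2\sqrt2}\log t$. There is a centered Gaussian variable
$\Gamma$ with $\Var\Gamma=\frac12\log t+\cO(1)$ such that, for every fixed
$\theta\ge\theta_0$,
\[
\Psi_\theta(G)=m_*+|\Gamma|+\OP(1).
\]
\end{lemma}

\begin{proof}
Write $G=G^c+G^f$, where $G^c$ collects the levels with $h_\ell\ge t^{-1/2}$, and
put $\Gamma:=G^c(x_*)$. Its variance is given by~\eqref{eq:wcrit},
\eqref{eq:cov} and Assumption~\ref{ass:profile}(i). Let
$n:=\lfloor t^{-1/2}/h_L\rfloor$, so that $m(n)=m_*+o(1)$. Divide $K$ into the
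blocks
\[
K_j:=K\cap[x_*+jnh_L,\;x_*+(j+1)nh_L),\qquad |j|\le C\sqrt t .
\]

\emph{Coarse levels.} By Lemma~\ref{lem:doob}, the oscillation of $G^c$ on the
closure of each block is bounded in $L^2$. Hence
\begin{equation}\label{eq:coarse}
\mathbb E\sup_{K_j}|G^c-\Gamma|^2\le C(1+|j|)^2 .
\end{equation}

\emph{Fine levels.} If $h_\ell\ge|x-y|$, then~\eqref{eq:Vlip} gives
$V_\ell(x,y)/h_\ell=v(x)+\cO(|x-y|/h_\ell+h_\ell^\eta)$. Otherwise
$V_\ell(x,y)/h_\ell\le C(h_\ell/|x-y|)^\eta$. The errors have bounded sums over
$\ell$. For $x,y$ in the same block we obtain
\begin{equation}\label{eq:logcov}
\Cov(G^f(x),G^f(y))=\frac{v(x)}{v_*}\log\frac{n}{(|x-y|/h_L)\vee1}+\cO(1).
\end{equation}
On $K_0$ we have $v/v_*=1+\cO(1/t)$. Theorem~\ref{thm:cited}(b)
and~\eqref{eq:coarse} give
\begin{equation}\label{eq:lowerG}
\max_TG\ge m_*+\Gamma-\OP(1).
\end{equation}

By Assumption~\ref{ass:profile}(ii), $v(x)\le v_*(1-c(x-x_*)^2)$ on $K$. For
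$a=\max(\frac12,\sup_{K_j}v/v_*)$ it follows that
$\sqrt a\,m(n)\le m_*+C-3c_1j^2$, with some $c_1>0$. Lemma~\ref{lem:brw} then
gives, for $y\ge1$,
\[
\mathbb P\Bigl(\frac1\theta\log\sum_{T\cap K_j}e^{\theta G^f}>m_*+C-2c_1j^2+y\Bigr)
\le Ce^{-c(y+j^2)},
\]
while~\eqref{eq:coarse} gives
\[
\mathbb P\Bigl(\sup_{K_j}|G^c-\Gamma|>c_1j^2+y\Bigr)
\le\frac{C(1+|j|)^2}{(c_1j^2+y)^2}.
\]
The sums over $j\in\mathbb Z$ of both bounds tend to zero as $y\to\infty$. If
none of these events occurs, then
\[
\sum_Te^{\theta G}\le e^{\theta(m_*+\Gamma+2y+C)}\sum_je^{-\theta c_1j^2}.
\]
Together with~\eqref{eq:lowerG}, this shows that
$\theta^{-1}\log\sum_Te^{\theta G}=m_*+\Gamma+\OP(1)$. The same holds for $-G$
with $-\Gamma$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:band} in case (ii)]
Take $\theta=\theta_0$ and normalize by $z\mapsto(z-m_*)/\sqrt{(\log t)/2}$. By
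Lemma~\ref{lem:gauss}, the normalized pairs
$(\Psi_\theta(G^\nu),\Psi_{2\theta}(G^\nu))$ converge jointly to
$(|\xi_\nu|,|\xi_\nu|)$, where the $\xi_\nu$ are independent standard normals.
A fixed smooth, compactly supported function of the normalized variables has
$A=\cO((\log t)^{-1/2})$ in Lemma~\ref{lem:lindeberg}, and
$\sum_\ell w_\ell s_\ell\le C$. The same convergence therefore holds for the
$Z^\nu$. Lemmas~\ref{lem:sandwich} and~\ref{lem:poisson} now give
\[
\left(\frac{\sqrt t\,D^\nu/\sigma-m_*}{\sqrt{(\log t)/2}}\right)_{\nu\le B}
\toDist(|\xi_\nu|)_{\nu\le B}.
\]
Squaring $\sqrt t\,D/\sigma$ and dividing by $2t$ yields the stated form.
\end{proof}

\subsection{The case $\beta<\gamma$}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:band} in case (iii)]
Let $T$ be a grid in $K$ with spacing $h_Lt^{-8}$. Lemma~\ref{lem:doob} with
$\lambda=t^4$, $u=t^{-2}$ and a union bound give
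$\|Z\|=\max_T|Z|+\OP(t^{-2})$. For $\theta=t^3$ we have
$0\le\Psi_\theta(z)-\max_T|z|\le Ct^{-2}$, and the bound in
Lemma~\ref{lem:lindeberg} is negligible when $A=\cO(t^{3/2})$. The claimed
fluctuations have order $t^{-1/2}$. By Lemma~\ref{lem:poisson} and the
independence of the $G^\nu$, it is enough to show that
\begin{equation}\label{eq:gumbel}
\Prob{\max_T|G|\le u}\to\exp(-e^{-y}),\qquad
\frac{u^2}2:=t+\log\frac{2\Lambda}{\sqrt\kappa}+y .
\end{equation}

\emph{Localization.} By~\eqref{eq:wsup} and~\eqref{eq:cov},
$\Var G(x)=v(x)/v_*$ up to a negligible error. Outside
$J:=\{|x-x_*|\le t^{-1/4}\}$ the variance is at most $1-ct^{-1/2}$, so a union
bound allows us to replace $T$ by $T\cap J$. Let $\bar G=G/\sqrt{\Var G}$ and
$u(x)=u/\sqrt{\Var G(x)}$. Uniformly on $J$,
\begin{equation}\label{eq:ux}
u(x)^2=u^2\bigl(1+(\kappa+o(1))(x-x_*)^2\bigr)+o(1).
\end{equation}
Since $v$ is H\"older continuous, $\Var G(x)$ and $u(x)$ vary negligibly over
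distances $\cO(h_L)$.

\emph{Correlations.} Let $r$ be the correlation of $G$ at distinct points
$x,x'\in T\cap J$, put $\tau=|x-x'|/h_L$, and fix a small $d>0$. For large $L$:
\begin{itemize}
\item[(a)] $0\le r\le C(1+\tau)^{-c}$;
\item[(b)] if $\tau\le d$, then $e^{-\Lambda_+\tau}\le r\le e^{-\Lambda_-\tau}$,
where $\Lambda_\pm\to\Lambda$ as $d\to0$;
\item[(c)] if $\tau\ge d^2$, then $r\le r_0$ for some $r_0=r_0(d)<1$.
\end{itemize}
Indeed, (a) follows from $r\le C\sum_j\rho^j(1+\tau2^{-\beta j})^{-\eta}$. For
(b), Assumption~\ref{ass:profile}(iii) shows that $\E{(G(x)-G(x'))^2}$ equals
\[
\frac{2p_*}{v_*}\,\tau\sum_{j\ge0}(1-\rho)\rho^j2^{-\beta j}=2\Lambda\tau,
\]
up to a negligible term and a relative error that vanishes as $L\to\infty$ and
then $d\to0$. The negligible term is harmless because $\tau\ge t^{-8}$. Property
(c) follows from (a) when $\tau$ exceeds a large constant $\tau_1$. For
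$d^2\le\tau\le\tau_1$, fix $j$ with $\tau_12^{-\beta j}$ small. By
Assumption~\ref{ass:profile}(iii), level $L-j$ alone keeps
$\E{(G(x)-G(x'))^2}$ bounded away from zero.

\emph{One block.} Cut $J$ into blocks of length $dh_L$, separated by gaps of
length $d^2h_L$. Let $\varphi$ be the standard normal density. A stationary
centered Gaussian process with covariance $e^{-\lambda|\tau|}$ exceeds $z$ on
$[0,d]$ with probability asymptotic to $\lambda d\,z\varphi(z)$ as
$z\to\infty$~\cite[Ch.~12]{LLR}. For $z$ of order $\sqrt t$ this remains true on
a grid of spacing $t^{-8}$, since an oscillation larger than $t^{-2}$ between
adjacent grid points has probability $\cO(e^{-t^2})$.

By (b) and Slepian's inequality, the probability that $|\bar G|>u(\cdot)$ at
some grid point of the block at $x$ lies between the two values
\[
(2+o(1))\,\Lambda_\pm d\,u\,\varphi(u(x)).
\]
Exceedances of both signs can be ignored here: since $r\ge0$, they have
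probability at most $Ct^{16}e^{-u(x)^2}$. By~\eqref{eq:ux},
\[
\frac{2\Lambda}{h_L}\int_Ju\,\varphi(u(x))\,dx
\sim\frac{2\Lambda}{\sqrt\kappa}\,e^{t-u^2/2}=e^{-y}.
\]
Thus the block probabilities tend to zero uniformly, and their sum tends to
$e^{-y}$ as $L\to\infty$ and then $d\to0$. By the same computation the gaps
contribute $\cO(d)$.

\emph{Independence of the blocks.} By the two-sided normal comparison
lemma~\cite[Sec.~11.1]{LLR} and (c), making the blocks independent changes the
probability of no exceedance by at most
\[
C\sum r\exp\bigl(-u^2/(1+r)\bigr),
\]
where the sum is over pairs of grid points in different blocks. Choose $a>0$
with $1+a<2/(1+r_0)$. The pairs with $\tau\le e^{at}$ contribute at most
$Ct^{16}e^{(1+a)t-2t/(1+r_0)}\to0$. There are at most $Ct^{16}e^{2t}$ other
pairs. For these, $r$ is negligible by (a) and each term is at most $Cre^{-2t}$,
so their contribution vanishes too. Letting $L\to\infty$ and then $d\to0$
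proves~\eqref{eq:gumbel}.
\end{proof}

\subsection{Complexity of uniform approximation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Upper bound.} The members of $\mathcal H_r$ satisfy
Assumption~\ref{ass:rates} with $\alpha=\beta=\gamma=1$ and common constants.
Take $N=4^L$ and set $v_*=1$ in the normalization; Lemmas~\ref{lem:poisson}
and~\ref{lem:doob} do not use Assumption~\ref{ass:profile}. The Poisson
exponential formula gives $\Prob{|Z(x)|>u}\le2e^{-u+Ct}$. A union bound over a
grid of spacing $h_L$, together with Lemma~\ref{lem:doob}, gives
$\|Z\|=\OP(t)$. Hence $\|\cA_{ML}-F\|=\OP(L2^{-L})$ uniformly on $\mathcal H_r$,
at cost $\cO(L4^L)$.

\emph{A family of hard problems.} Let $n=\lfloor\log_2(1/\epsilon)/(8r)\rfloor$
and $a_\ell=2^{-\ell-5}$. Let $\mathcal D_\ell$ be the set of dyadic intervals of
length $2^{-\ell}$ in $[0,1]$. Fix a smooth function $\psi\ne0$ supported in
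$[\frac1{16},\frac7{16}]\cup[\frac9{16},\frac{15}{16}]$, with
$\psi(1-y)=-\psi(y)$ and $0\le\psi\le1$ on $[0,\frac12]$. Let $\psi_Q$ be its
affine rescaling to the interval $Q$.

Let $Y_0$ have a smooth density of $C^r$ norm at most $1/2$ that equals a
constant $\bar p>0$ on $[-1,2]$. For parameters $\zeta=(\zeta_Q)$, put
$g_\ell=\sum_{Q\in\mathcal D_\ell}\zeta_Q\psi_Q$ and
\[
Y_\ell=Y_{\ell-1}+a_\ell\operatorname{sign}\bigl(\xi_\ell+g_\ell(Y_{\ell-1})\bigr),
\qquad 1\le\ell\le n,
\]
with independent standard normal $\xi_\ell$. Set $Y_\ell=Y_n$ for $\ell>n$. Let
$\Phi$ be the standard normal distribution function and
$b_\ell=2\Phi(g_\ell)-1$. The densities and distribution functions satisfy
\begin{align*}
p_\ell(x)&=\tfrac12\bigl[(1+b_\ell)p_{\ell-1}\bigr](x-a_\ell)
+\tfrac12\bigl[(1-b_\ell)p_{\ell-1}\bigr](x+a_\ell),\\
F_\ell(x)&=\tfrac12F_{\ell-1}(x-a_\ell)+\tfrac12F_{\ell-1}(x+a_\ell)
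-\tfrac12\int_{x-a_\ell}^{x+a_\ell}b_\ell\,p_{\ell-1}.
\end{align*}

Let the $\zeta_Q$ be independent $\cN(0,\epsilon^{3/2})$. With probability
tending to one, $\max|\zeta_Q|\le\epsilon^{2/3}$. On this event
$\|b_\ell\|_{C^r}\le C\epsilon^{2/3}2^{rn}\le C\epsilon^{1/2}$, so
$\|p_\ell\|_{C^r}\le\frac12(1+C\epsilon^{1/2})^n\le1$ for small $\epsilon$, and
the sequence belongs to $\mathcal H_r$. Moreover,
$p_{\ell-1}=\bar p+\cO(n\epsilon^{2/3})$ on $[0,1]$, and hence
$b_\ell p_{\ell-1}=\bar p\sqrt{2/\pi}\,g_\ell+\cO(n\epsilon^{4/3})$. Iterating the
second recursion gives, uniformly on $K$,
\begin{equation}\label{eq:linear}
F=F^0-\sum_Q\zeta_Qf_Q+o(\epsilon),
\end{equation}
where $F^0$ corresponds to $\zeta=0$. For $Q\in\mathcal D_\ell$, the function
$f_Q$ is $\bar p\sqrt{2/\pi}\,a_\ell$ times the convolution of $\psi_Q$ with a
probability density supported in $[-2a_\ell,2a_\ell]$. Thus $f_Q$ is supported in
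$Q$, and its means over the left and right halves of $Q$ are $c_02^{-\ell}$ and
$-c_02^{-\ell}$, with $c_0>0$ fixed.

\emph{The posterior.} Consider an admissible algorithm with worst-case expected
cost $\mathcal C$, and stop it before its cost exceeds $20\,\mathcal C$. It still
succeeds with probability at least $0.7$ on $\mathcal H_r$. At every extension
to a level $\ell\le n$, reveal in addition the number
$\xi_\ell+g_\ell(Y_{\ell-1})$. The likelihood is then a product of Gaussian
factors, each involving at most one $\zeta_Q$. Given all observations, the
$\zeta_Q$ are therefore independent normal variables with variances
\[
\sigma_Q^2\ge(\epsilon^{-3/2}+n_Q)^{-1},
\]
where $n_Q$ counts the extensions to level $\ell$ with
$Y_{\ell-1}\in Q\in\mathcal D_\ell$.

By~\eqref{eq:linear}, for small $\epsilon$ there is an outcome of the
observations for which $\|\cA-F^0+\sum\zeta_Qf_Q\|\le2\epsilon$ has posterior
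probability at least $2/3$. Fix this outcome, and let
$S=\sum_Q\sigma_Q\xi_Qf_Q$ with independent standard normal $\xi_Q$. Anderson's
inequality gives $\Prob{\|S\|\le2\epsilon}\ge2/3$, and Fernique's theorem then
gives $\mathbb E\|S\|\le C\epsilon$; see~\cite[Sec.~2.8]{Bog}.

\emph{A greedy path.} Choose $Q_1\in\mathcal D_1$ uniformly. Let $Q_{\ell+1}$ be
the left half of $Q_\ell$ if $\xi_{Q_\ell}>0$ and the right half otherwise, and
let $x$ be uniform in $Q_{n+1}$. Then $Q_\ell$ is uniform in $\mathcal D_\ell$
and independent of the variables on level $\ell$. Given $Q_1$ and the levels up
to $\ell$, the point $x$ is uniform in $Q_{\ell+1}$. Therefore
\[
\mathbb E\|S\|\ge\mathbb ES(x)
=c_0\sqrt{2/\pi}\sum_{\ell=1}^n4^{-\ell}\sum_{Q\in\mathcal D_\ell}\sigma_Q .
\]
The numbers $\mathcal C_\ell=2^\ell\sum_{Q\in\mathcal D_\ell}n_Q$ sum to at most
$20\,\mathcal C$. Two applications of Jensen's inequality give
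\[
C\epsilon\ge\sum_{\ell=1}^n\bigl(4^\ell\epsilon^{-3/2}+\mathcal C_\ell\bigr)^{-1/2}
\ge n^{3/2}\bigl(4^{n+1}\epsilon^{-3/2}+20\,\mathcal C\bigr)^{-1/2}.
\]
Since $4^n\le\epsilon^{-1/4}$, we conclude that $\mathcal C\ge cn^3\epsilon^{-2}$.
\end{proof}

\subsection{Verification for stochastic differential equations}

We use two facts about the Malliavin--Sobolev norms $\|\cdot\|_{k,q}$. First,
for the coefficients in Theorem~\ref{thm:sde}, the strong It\^o--Taylor scheme of
order $\beta$ satisfies $\|Y_\ell-Y\|_{k,q}\le C_{k,q}h_\ell$ for all $k$ and
$q<\infty$~\cite[Thm.~3.1]{HW}. Second, $Y$ is nondegenerate. By integration by
parts~\cite[Sec.~2.1]{Nualart}, the measure $\E{X\1{Y\in\,\cdot\,}}$ therefore
has a density $p_X$ with
\begin{equation}\label{eq:ibp}
\sup|p_X|+\operatorname{Lip}(p_X)\le C\|X\|_{2,2}
\end{equation}
whenever the right side is finite. The map $X\mapsto p_X$ is linear and
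monotone, and $p_1=p$.

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
For $\ell\ge1$, write $h=h_\ell$, $E=(Y_\ell-Y)/h$, $E'=(Y_{\ell-1}-Y)/h$ and
$U_\ell=E-E'$. These variables are bounded in every norm $\|\cdot\|_{k,q}$.

\emph{Step 1: a local formula.} Let $\lambda\in(0,1]$. Let $g(z,e,e')$ be smooth,
vanish for $|z|>2+|e|+|e'|$, and have derivatives of orders $0,1,2$ bounded by
$C\lambda^{-2}$. Then $X_z=g(z,E,E')$ satisfies
$\|X_z\|_{2,2}\le C\lambda^{-2}(1+|z|)^{-3}$. With $X=\int X_z\,dz$,
\begin{equation}\label{eq:local}
\mathbb E\,g\Bigl(\frac{x-Y}h,E,E'\Bigr)=h\int p_{X_z}(x-hz)\,dz
=h\,p_X(x)+\cO(h^2\lambda^{-2}).
\end{equation}
The first equality holds because both sides are continuous in $x$ and have the
same integral against every test function. The second follows
from~\eqref{eq:ibp}.

Apply~\eqref{eq:local} to a smooth majorant of $\1{e-\lambda\le z<e}$ with
integral at most $3\lambda$, where $\lambda=h^{1/3}$. This gives
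$\Prob{x<Y_\ell\le x+h^{4/3}}\le Ch^{4/3}$, and hence
Assumption~\ref{ass:rates}(iii).

For $u\ge0$, the quantity $V_\ell(x,x+uh)$ is the left side of~\eqref{eq:local}
for the function $\1{e\le z<e'-u}+\1{e'\le z<e-u}$. Replace each of the four
step functions in it by a smooth majorant or minorant with transition width
$\lambda$. The resulting integrals over $z$ are smooth functions
$\Xi_\pm(e-e')$ with
\[
\Xi_\pm(w)=(|w|-u)_++\cO(\lambda),\qquad
|\Xi_\pm^{(j)}|\le C_j\lambda^{1-j}\quad(j\ge1),
\]
uniformly in $u$. Therefore
\begin{equation}\label{eq:squeeze}
p_{\Xi_-(U_\ell)}(x)-Ch\lambda^{-2}\le\frac{V_\ell(x,x+uh)}h
\le p_{\Xi_+(U_\ell)}(x)+Ch\lambda^{-2}.
\end{equation}
For $\lambda=1$ we have $\Xi_+(w)\le2(|w|+2-u)_+\le C(1+w^2)/(1+u)$. As
$uh\le|K|$, this proves Assumption~\ref{ass:rates}(ii). Summing over the levels
gives (i) with $\alpha=\beta$. For the Euler scheme, (i) holds with $\alpha=1$ by
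the theorem of Bally and Talay~\cite{BT} on bounded measurable test functions.

\emph{Step 2: the limit of $U_\ell$.} Limit laws for the Euler and Milstein
errors are known~\cite{JP,BAK,Yan}, but we need a rate. Let $\tau=2^{-\ell}$. Let
$S^f(y)$ be the result of two steps of length $\tau$ from $y$, with Wiener
increments $\sqrt\tau\xi_1$ and $\sqrt\tau\xi_2$. Let $S^c(y)$ be the result of
the coupled single step. Taylor expansion in $\sqrt\tau$ gives
\[
S^f(y)-S^c(y)=h\bigl(\sqrt\tau\,P(y,\xi)+\tau\,Q(y,\xi)+\cO(\tau^{3/2})\bigr).
\]
Here $P$ and $Q$ are polynomials in $\xi=(\xi_1,\xi_2)$ whose coefficients are
bounded together with all their derivatives in $y$. Remainders may contain
polynomial factors in $|\xi|$. For the Euler scheme, $P=bb'\xi_1\xi_2$ and $Q$ is
odd in $\xi$. For the Milstein scheme, the terms of order $\tau$ in $S^f-S^c$
cancel and $P$ is odd in $\xi$. In both cases $\mathbb EP=0$.

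Write $P=\sqrt2\sum_jc_j(y)\pi_j(\xi)$, with finitely many centered orthonormal
polynomials $\pi_j$ and $\pi_1=(\xi_1+\xi_2)/\sqrt2$. Put $q=\mathbb EQ/2$. With
independent Wiener processes $W_j$, define $U(0)=0$ and
\begin{equation}\label{eq:U}
dU=\bigl(a'(Y)U+q(Y)\bigr)ds+\bigl(b'(Y)U+c_1(Y)\bigr)dW+\sum_{j\ge2}c_j(Y)\,dW_j .
\end{equation}

The coarse solution and the normalized difference form a Markov chain with
transition $(y,w)\mapsto\bigl(S^c(y),(S^f(y+hw)-S^c(y))/h\bigr)$ and final value
$(Y_{\ell-1},U_\ell)$. Its moments are bounded, by strong convergence. Since
$h\le\sqrt\tau$, its increment is
\[
\sqrt{2\tau}\,\Bigl(b\pi_1,\ b'w\pi_1+\sum_jc_j\pi_j\Bigr)+\cO(\tau(1+w^2)),
\]
with mean $2\tau\,(a,\ a'w+q)+\cO(\tau^{3/2}(1+w^2))$. Up to errors
$\cO(\tau^{3/2})$, the first two moments of the increment thus agree with
$2\tau$ times the coefficients of the generator of $(Y,U)$, and the third
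moments are $\cO(\tau^{3/2})$.

Let $f(y,w)$ and its derivatives up to order four be bounded by $A(1+|w|)$.
Equation~\eqref{eq:U} is linear in $U$, so the solution of the backward
Kolmogorov equation with final value $f$ has space derivatives up to order four
bounded by $CA(1+|w|)^C$. Expanding this solution along the chain gives an error
$\cO(A\tau^{3/2})$ per step. Hence
\begin{equation}\label{eq:weak}
|\mathbb Ef(Y_{\ell-1},U_\ell)-\mathbb Ef(Y,U(1))|\le CA\,2^{-\ell/2}.
\end{equation}

\emph{Step 3: the variance profile.} By variation of constants, $U(1)$ has finite
norms $\|\cdot\|_{k,q}$ on the enlarged Wiener space. Let $k(\cdot,u)$ be the
density of $\E{(|U(1)|-u)_+\1{Y\in\,\cdot\,}}$. It is within $\cO(\lambda)$ of
$p_{\Xi_\pm(U(1))}$ for every $\lambda$, so it may be taken continuous.

Let $\chi$ be a smooth probability density obtained by rescaling a fixed bump
to $[x-\lambda^3,x+\lambda^3]$. By~\eqref{eq:ibp},
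\[
p_{\Xi_\pm(U_\ell)}(x)=\E{\Xi_\pm(U_\ell)\chi(Y)}+\cO(\lambda),
\]
and likewise with $U(1)$ in place of $U_\ell$. Replacing $Y$ by $Y_{\ell-1}$ costs
$\cO(h\lambda^{-6})$, and~\eqref{eq:weak} applies with $A=C\lambda^{-20}$. With
$\lambda=2^{-\ell/50}$, inequality~\eqref{eq:squeeze} becomes
\begin{equation}\label{eq:k}
V_\ell(x,x+uh)/h=k(x,u)+\cO(2^{-\ell/50}),
\end{equation}
uniformly in $x$ and $u\ge0$. The case $u=0$ is
Assumption~\ref{ass:profile}(i), with $v=k(\cdot,0)$.

\emph{Step 4: increments for the Euler scheme.} Here $q=c_1=0$. Given $W$, the
variable $U(1)$ is centered normal with variance
\[
\varsigma^2=\tfrac12J(1)^2\int_0^1J(s)^{-2}(bb')^2(Y(s))\,ds,
\]
where $J$ is the derivative of the flow of~\eqref{eq:sde}. If $b'(y_0)\ne0$, then
$|bb'|$ is bounded below near $y_0$. The exit time from such a neighborhood has
negative moments of all orders, and hence so does $\varsigma$. It follows that
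$\|1/\varsigma\|_{2,2}<\infty$. Since
\[
u-u^2/\varsigma\le\E{\min(|U(1)|,u)\mid W}\le u,
\]
we obtain $k(x,0)-k(x,u)=up(x)+\cO(u^2)$ from~\eqref{eq:ibp}. For $y=x+uh$ with
$u\le1$, equation~\eqref{eq:k} and the H\"older continuity of $v$ give, after
decreasing $\eta$,
\[
\E{(\Delta_\ell(x)-\Delta_\ell(y))^2}
=\bigl(2p(x)+\cO(u)\bigr)|x-y|+\cO(h^{1+\eta}).
\]
This is Assumption~\ref{ass:profile}(iii).
\end{proof}

\end{document}
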